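Claude

*Autonomous unpublished manuscript*

*Statistics*

# Critical mixing rates for the two-kernel spatial predictor

*Vitesses de mélange critiques pour le prédicteur spatial à deux noyaux*

**Abstract.** We ask how slowly a stationary field on $\mathbb Z^N$ may mix before the two-kernel predictor of Dabo-Niang, Ternynck and Yao loses its rate in $L^q$, $q\ge2$. We keep their model: Lipschitz regression, $d$-dimensional covariates with bounded pair densities, bounded errors independent of the covariates, and $\alpha$-mixing with exponent $\theta$, with a bound linear in the smaller cardinality. The site is interior, its covariate is restricted to a cube of positive density, and the bandwidths balance bias and variance. Three counterexamples give an explicit $\theta^*$ below which the rate fails. The rate holds for all $\theta>\theta^*$ if $d\le2$, $q\le3$ or $q\ge d+4-4/d$, and for $\theta\ge\theta^*+N/2$ otherwise. In particular, the threshold is $2N/(d+2)$ for $q=2$, and it is discontinuous at $q=2$ when $d\ge5$.

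**Résumé.** Dans le cadre ci-dessus, trois contre-exemples fournissent un exposant de mélange explicite $\theta^*$ en deçà duquel le prédicteur à deux noyaux peut perdre sa vitesse en norme $L^q$. Cet exposant est optimal si $d\le2$, $q\le3$ ou $q\ge d+4-4/d$, et l'est à $N/2$ près dans les autres cas.

## 1. Introduction

Kernel methods for random fields are usually justified by assuming that the mixing coefficients decay like a large power $\theta$ of the distance. Kernel prediction on a lattice was studied by Biau and Cadre [1]. Dabo-Niang, Ternynck and Yao [4] added a second kernel, acting on the sites. They obtained an $L^q$ rate at a fixed value of the covariate when $\theta>N(q+2)$, under a further condition on the bandwidths. Their Remark 1 indicates that $L^q$ convergence carries over to the predictor, which evaluates the estimator at the random covariate of the unobserved site. Uniform consistency and asymptotic normality followed in [5].

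For time series, Doukhan and Lang [8] bounded moments of kernel regression estimators, and Johannes and Subba Rao [11] obtained pointwise rates in probability with errors independent of the design. Recent work treats nearest-neighbour radii [10] and median-of-means estimators [12] under dependence. Examples showing that moment bounds for sums of weakly dependent fields are tight appear in [2]. To our knowledge, this literature does not determine how much mixing the $L^q$ rate of a kernel predictor requires.

This note exhibits three obstructions to that rate in the model of [4]:

- a rare shift of all the errors;
- a patch of nearly equal covariates that meets a patch of errors with a common shift;
- a random depletion of many small regions of the covariate space at once.

At an interior site and with balanced bandwidths, we prove that they give the exact threshold, except possibly when $d\ge3$ and $3<q<d+4-4/d$. In that range we locate the threshold only within $N/2$. We also find that prediction can need strictly less mixing than estimation at a fixed point, although the evaluation point depends on the sample.

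Section 2 recalls the predictor. Section 3 gives the counterexamples and then the converse.

## 2. Kernel spatial predictor

Let $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i\in\mathbb Z^N$, be strictly stationary, with
$$Y_i=r(X_i)+e_i .$$
The field $(e_i)$ is centered and independent of the field $(X_i)$. Both $r$ and $e_i$ are bounded, and $X_i$ has density $f$. We observe $X_j$ at one site $j$ of $\mathcal I_n=\{1,\dots,n\}^N$, and $Z_i$ at all the others. The predictor of [4] is
$$
\hat Y_j=\frac{\sum_{i\in\mathcal I_n\setminus\{j\}}Y_i\,K_1\!\left(\frac{X_j-X_i}{b_n}\right)K_2\!\left(\frac{\|j-i\|}{n\rho_n}\right)}{\sum_{i\in\mathcal I_n\setminus\{j\}}K_1\!\left(\frac{X_j-X_i}{b_n}\right)K_2\!\left(\frac{\|j-i\|}{n\rho_n}\right)}.\tag{1}
$$
If the denominator vanishes, it is the mean of the observed responses.

Fix a closed cube $\mathcal D\subset\mathbb R^d$ and a real number $q\ge2$. We study
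$$\mathcal R_{n,q}=\big\|(\hat Y_j-r(X_j))\,\mathbf 1_{\{X_j\in\mathcal D\}}\big\|_q .$$

Put $R=n\rho_n$ and $M=R^N$. The *window* is $\mathcal W=\{i\in\mathbb Z^N:\|i-j\|\le R\}$. The rate in [4] is $b_n+(Mb_n^d)^{-1/2}$, and we take the order of $b_n$ that minimizes it. Throughout,
$$R\to\infty,\qquad \mathcal W\subset\mathcal I_n,\qquad b=b_n\asymp M^{-1/(d+2)}.\tag{2}$$
The question is whether $\mathcal R_{n,q}=O(b_n)$. We write $p=b^d$ and $\nu=b^{-2}$, so that $Mp\asymp\nu$.

**Remark 1.** The prediction error $\hat Y_j-Y_j$ is the sum of $\hat Y_j-r(X_j)$ and the error $-e_j$ of the ideal predictor $r(X_j)$. The restriction to $\mathcal D$ removes the effect of small values of $f$, which is present even for independent data. Any bounded replacement for the mean of the responses gives the same results.

## 3. Assumptions and results

For a set of sites $S$, let $\sigma(S)=\sigma(Z_i:i\in S)$. For two $\sigma$-fields, $\alpha(\mathcal A,\mathcal B)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$. We use the following assumptions.

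**A1:** $(X_i,Y_i)$ has a continuous density, and $f>0$ on $\mathcal D$;

**A2:** $f$ and $r$ are Lipschitz;

**A3:** $K_1$ lies between two positive multiples of the indicator of the closed unit ball, and $K_2$ between two positive multiples of $\mathbf 1_{[0,1]}$;

**A4:** the pairs $(X_i,X_{i'})$, $i\ne i'$, have uniformly bounded densities;

**A5:** for some $\theta>0$ and all disjoint finite sets $S,S'$,
$$\alpha(\sigma(S),\sigma(S'))\le C\min(|S|,|S'|)\operatorname{dist}(S,S')^{-\theta}.$$

Set $\tau=\theta/N$ and
$$
\tau_1=\frac q{d+2},\qquad \tau_2=\min\Big(\frac{q-d}2,\frac q4\Big),\qquad \tau_3=\frac{q-2+d/2}{d+2}\,\mathbf 1_{\{q>2\}},
$$
$$\theta^*=N\max(\tau_1,\tau_2,\tau_3).$$

**Remarks.**

- Apart from the reference to $\mathcal D$, A1–A4 are taken from [4]. Assumption A5 is the mixing part of their A6, without the requirement $\theta>N(q+2)$ or any link between $\theta$ and the bandwidths.
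- The two theorems below give the exact thresholds in the following table. They do not address $\theta=\theta^*$.

| Range | Threshold for $\theta/N$ |
|---|---|
| $q=2$ or $d\le2$ | $q/(d+2)$ |
| $2<q\le3$ and $d\in\{3,4\}$ | $q/(d+2)$ |
| $2<q\le3$ and $d\ge5$ | $(q-2+d/2)/(d+2)$ |
| $q\ge d+4-4/d$ and $d\ge3$ | $\min\{(q-d)/2,\ q/4\}$ |

In the proofs we translate the sites so that $j=0$. The symbol $\lesssim$ hides constants that do not depend on $n$.

**Theorem 3.1.** *Fix kernels satisfying A3 and bandwidths satisfying (2). If $0<\theta<\theta^*$, there are a field satisfying A1, A2, A4 and A5, and a number $\gamma>0$, such that*
$$\limsup_{n\to\infty}\ b_n^{\gamma-1}\,\mathcal R_{n,q}=\infty .$$
*If $\theta<N\tau_1$, the same conclusion holds for every sequence of predictors that use only the observations in $\mathcal W$.*

**Proof.** The three examples share one construction. Fix a Lipschitz density $f$ that is constant and positive on $\mathcal D$. Let $(\varepsilon_i)$ be i.i.d., independent of everything else, with a continuous symmetric density supported in $[-1/2,1/2]$. The number $\delta>0$ below is fixed and small enough.

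*Block systems.* A system with parameters $L\in\mathbb N^*$ and $w\in(0,1]$ is obtained by Matérn's hard-core thinning. Each site is independently a seed with probability $w(2L)^{-N}$. A seed $z$ with no other seed at sup-distance less than $L$ produces the block $z+\{0,\dots,L-1\}^N$. The blocks are disjoint, and they receive i.i.d. marks.

A seed produces a block with probability at least $1/4$. Consequently:

- a given site lies in a block with probability at most $w$;
- a given cube of side at most $L/2$ lies in a block with probability at least $4^{-N-1}w$;
- the marks seen from two sets at distance at least $4\sqrt N L$ are independent.

Take $n_1<n_2<\cdots$. At *level* $k$, the quantities $b,p,\nu,R,M,\mathcal W$ are those of $n=n_k$, and carry a subscript $k$ when needed. Each level has one or two systems, with $w$ a fixed positive power of $b$. All the systems are independent.

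We let $n_k$ grow so fast that $b_k\le2^{-k}$ and that $\mathcal W_k$ meets a block of higher level with probability at most $1/2$. Almost surely, each site then lies in finitely many blocks.

Given all the marked blocks, the $Z_i$ will be independent, with laws determined by the marks of the blocks containing $i$. The resulting field is stationary.

*A mixing criterion.* Let $S,S'$ be at distance $\Delta$, with $|S|\le|S'|$. Call a system *long* if $4\sqrt NL>\Delta$. For $F\in\sigma(S)$ and $F'\in\sigma(S')$, let $G,G'$ be their conditional probabilities given the marked blocks. Let $G^0$ be the value of $G$ after the long systems are erased. Since $G^0$ and $G'$ are independent,
$$|P(F\cap F')-P(F)P(F')|=|\operatorname{Cov}(G-G^0,G')|\le E|G-G^0|.$$
Thus A5 holds if we can attach a number $v$ to each system so that
$$E|G-G^0|\le C|S|\sum_{\text{long systems}}v,\qquad \sum_{\text{all systems}}vL^\theta<\infty.\tag{3}$$
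The first inequality always holds with $v=w$, because $G=G^0$ unless $S$ meets a block of a long system.

*Example 1: $\tau<\tau_1$.* Let the $X_i$ be i.i.d. with density $f$. At each level take $L=\lceil8R\rceil$, $w=b^{q-\delta}$, and symmetric signs as marks. Put
$$e_i=\varepsilon_i+\eta_i,\tag{4}$$
where $\eta_i$ is the sign of the block of highest level containing $i$, and $\eta_i=0$ if there is none. We have $wL^\theta\asymp b^{q-\delta-\tau(d+2)}\le b^\delta$, so (3) holds. Assumptions A1, A2 and A4 hold for constant $r$.

With probability at least $cw_k$, the window $\mathcal W_k$ lies in a block of level $k$ and meets no higher block. On this event, $Y_i=\varepsilon_i$ throughout the window in two situations: when $r\equiv1$ and the sign is $-1$, and when $r\equiv-1$ and the sign is $+1$.

Since $|y-1|^q+|y+1|^q\ge2$, every predictor based on the window has $\mathcal R_{n_k,q}^q\gtrsim b_k^{q-\delta}$ for one of these two fields. One of the two serves for infinitely many $k$.

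The same bound holds for (1), although its fallback value uses other sites. Indeed, given $X_0\in\mathcal D$, its denominator is nonzero with probability tending to one.

*Example 2: $\tau<\tau_2$.* Take $r\equiv0$ and $L=\lceil\nu^{1/N}\rceil$. Each level has a covariate system with parameters $(L,w)$ and an error system with parameters $(2L,w')$, where
$$w=b^{\max(d,2\tau)+\delta},\qquad w'=b^{2\tau+\delta}.$$
The error systems define $e_i$ by (4). As $L^\theta\asymp b^{-2\tau}$, condition (3) holds.

At each level, partition $\mathbb R^d$ into $\mathcal D^c$ and congruent subcubes of $\mathcal D$, of diameter at most $b$ and volume $\asymp p$. The mark of a covariate block is an element of this partition, drawn according to its mass under $f$. Draw $X_i$ from $f$ conditioned on the mark of the highest covariate block containing $i$. If there is no such block, draw it from $f$.

Each $X_i$ has density $f$. Given the positions of the blocks, two covariates are independent unless they use the same block. In that case their joint density is $O(1/p_k)$, where $k$ is the level of the block. Since $\sum_kw_k/p_k<\infty$, A4 holds.

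Fix a large $k$. With probability at least $cw_k$, the origin lies in a covariate block $B$ of level $k$ whose mark is a subcube of $\mathcal D$, and $\mathcal W_k$ meets no higher covariate block. Since $L=o(R)$, we have $B\subset\mathcal W_k$. All the covariates in $B$ are then within $b$ of $X_0$.

Condition on the positions of the covariate blocks, on the mark of $B$ and on $X_0$. Each $X_i$ with $i\notin B$ still has density $f$. By Markov's inequality, with conditional probability at least $1/2$, at most $C\nu$ such sites contribute to (1). In that case $B\setminus\{0\}$ carries a proportion at least $c$ of the weight in (1).

Given the covariates, with probability at least $cw'_k$, the set $B$ lies in an error block of level $k$ and $\mathcal W_k$ meets no higher error block. Let $s$ be the sign of that block. Then $\hat Y_0=As+A'$, where $A\ge c$ and $(A,A')$ is independent of $s$. Hence
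$$\mathcal R_{n_k,q}^q\gtrsim w_kw'_k=b_k^{\max(d+2\tau,\,4\tau)+2\delta}.$$
The exponent is less than $q$, because $\tau<\tau_2$.

*Example 3: $q>2$ and $\tau<\tau_3$.* We use the paired perturbations known from uniformity testing [13]. The gain comes from a square-root gap between $\alpha$-dependence and total variation, as in Bradley's coupling theorem [3].

Take $r\equiv0$ and $e_i=\varepsilon_i$. Before choosing $(n_k)$, fix disjoint cubes $\mathcal D_k\subset\mathcal D$. At level $k$ take $L=\lceil8R\rceil$ and $w=b^{q-2-\delta}$. Divide $\mathcal D_k$ into an even number of congruent cubes of side between $4b$ and $8b$, and group these into pairs.

The mark of a block is a random function that vanishes outside $\mathcal D_k$. In each pair it equals $1-b^2$ on one cube and $-(1-b^2)$ on the other, which we call *depleted*. These choices are made by independent symmetric signs. Draw $X_i$ from the density
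$$\lambda_i=f\cdot\big(1+\text{sum of the marks of the blocks containing }i\big).$$
Then $E\lambda_i=f$ and $0\le\lambda_i\le2f$, which gives A1, A2 and A4.

We claim that (3) holds with $v=w\sqrt p$. Condition on the positions of all the blocks and on the marks of the systems that are not long. Put
$$u=\sum_B|S\cap B|\sqrt{p_B},$$
where $B$ runs over the blocks of the long systems and $p_B$ is the value of $p$ at the level of $B$.

The mark of $B$ involves $O(1/p_B)$ signs, and changing one of them changes $G$ by $O(|S\cap B|\,p_B)$. By the Efron–Stein inequality, the conditional variance of $G$ is at most $Cu^2$.

Next, let $\lambda_i^0$ be $\lambda_i$ with the long systems erased. The average of $\prod_{i\in S}\lambda_i(x_i)$ over the remaining signs equals $\prod_{i\in S}\lambda_i^0(x_i)$, unless two sites of one such block $B$ have their values in the same pair of cubes of its level. This exceptional set has mass at most $Cu^2$ under $\prod\lambda_i^0$. The two probability densities agree outside it. So the conditional mean of $G$ is within $\min(1,Cu^2)\lesssim u$ of $G^0$.

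It follows that
$$E|G-G^0|\le CEu\le C|S|\sum_{\text{long systems}}w\sqrt p .$$
Moreover $w\sqrt p\,L^\theta\asymp b^{q-2+d/2-\tau(d+2)-\delta}\le b^\delta$. This proves the claim.

With probability at least $cw_k$, the window lies in a block of level $k$. Given the marked blocks, $X_0$ then falls in a depleted cube of $\mathcal D_k$, at distance more than $b$ from its boundary, with probability at least $c_kb^2$. Here $c_k>0$ depends on $\mathcal D_k$ but not on $n_k$.

Each other covariate of the window independently falls within $b$ of $X_0$ with probability $\asymp b^2p\asymp1/M$. With probability at least $c$, exactly one does, and then $\hat Y_0$ equals a single $\varepsilon_i$. Therefore
$$\mathcal R_{n_k,q}^q\gtrsim c_kw_kb_k^2=c_kb_k^{q-\delta}.$$
Choosing $n_k$ so large that $b_k^{\delta/2}\le c_k$ completes the proof. $\square$

**Theorem 3.2.** *Assume A1–A5 and (2). If $d\le2$, $q\le3$ or $q\ge d+4-4/d$, then*
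$$\mathcal R_{n,q}=O(b_n)\qquad\text{whenever }\theta>\theta^*.$$
*For the other pairs $(d,q)$, the same bound holds whenever $\theta\ge\theta^*+N/2$.*

**Proof.** We use two known inequalities.

(I) (Dehling and Philipp [7].) If $\xi,\zeta$ are bounded random elements of a separable Hilbert space, then, with a universal constant $C$,
$$|E\langle\xi,\zeta\rangle-\langle E\xi,E\zeta\rangle|\le C\,\alpha(\sigma(\xi),\sigma(\zeta))\,\|\xi\|_\infty\|\zeta\|_\infty .$$

(II) (Dedecker [6, Proposition 1].) Let $(\eta_i)_{i\in\mathbb Z^N}$ be centered bounded real variables, finitely many of them nonzero. Write $<$ for the lexicographic order and $\mathcal F_{i,m}=\sigma(\eta_{i'}:i'<i,\ |i-i'|_\infty\ge m)$. For $q\ge2$,
$$\Big\|\sum_i\eta_i\Big\|_q^2\le2q\sum_i\Big(\|\eta_i^2\|_{q/2}+\sum_{i'<i}\big\|\eta_{i'}E(\eta_i\mid\mathcal F_{i,|i-i'|_\infty})\big\|_{q/2}\Big).$$

*Step 1: reduction to the covariates.* Put $a=q/2$. By A5, the conditional expectation of $e_i$ given errors at distance at least $m$ has $L^1$ norm $O(m^{-\theta})$. It is bounded, so its $L^a$ norm is $O(m^{-\theta/a})$. For deterministic weights $W_i\ge0$, (II) gives
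$$\Big\|\sum_iW_ie_i\Big\|_q^2\lesssim\sum_{i,i'}W_iW_{i'}(1+\|i-i'\|)^{-\theta/a}.\tag{5}$$

Write $i\sim z$ if $\|i-z\|\le R$ and $\|X_i-X_z\|\le b$. Let $T(z)=\#\{i:i\sim z\}\ge1$, $T=T(0)$ and $\chi=\mathbf 1_{\{X_0\in\mathcal D\}}$. From now on, $\ell$ runs over the powers of two in $[1,4R]$, and $V=\ell^N$. Set
$$H_\ell=T^{-2}\,\#\{(i,i'):i\sim0,\ i'\sim0,\ 0<\|i-i'\|\le\ell\}.$$

When $T\ge2$, the normalized weights in (1) are $O(1/T)$ and the bias is $O(b)$. When $T=1$, the error is bounded. Apply (5) conditionally on the covariates, and then Minkowski's inequality:
$$\mathcal R_{n,q}^2\lesssim b^2+(E\chi T^{-a})^{1/a}+\sum_\ell\big(V^{-\tau}E\chi H_\ell^a\big)^{1/a}.$$
It therefore suffices to prove, for some $\delta>0$, that
$$E\chi T^{-a}\lesssim b^q,\qquad V^{-\tau}E\chi H_\ell^a\lesssim V^{-\delta}b^q.\tag{6}$$
Since $V\lesssim b^{-(d+2)}$, any bound $O(b^{q'})$ with $q'>q$ is enough for the second inequality. One such bound is $O(M^{-\tau})$, because $\tau>\tau_1$.

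*Step 2: changing the origin.* We adapt Stone's covering argument [14], with stationarity in place of exchangeability. The set $\{z:z\sim0\}$ splits into a bounded number of classes, within each of which any two sites are related by $\sim$. Hence $\sum_{z\sim0}1/T(z)\le C$.

Let
$$U_\ell(z)=\#\{i:0<\|i-z\|\le\ell,\ \|X_i-X_z\|\le2b\},\qquad U_\ell=U_\ell(0).$$
Fix $t>0$ and $s\ge1$, and put $g_i=\min(1,U_\ell(i)/t)^s$. On $\{T\ge t\}$, Jensen's inequality gives $H_\ell^s\le T^{-1}\sum_{i\sim0}g_i$. By stationarity, the right side has the same expectation as $g_0\sum_{z\sim0}1/T(z)$. Thus
$$E[H_\ell^s;\,T\ge t]\lesssim E\min(1,U_\ell/t)^s.\tag{7}$$

Partition $\mathbb R^d$ into cubic *cells* of diameter $b$. For a cell $c$, let $T_c(Q)=\#\{i\in Q:X_i\in c\}$ and $p_c=P(X_0\in c)$. A Lipschitz density is bounded, so $p_c\lesssim p$. The family $\mathcal C$ of cells meeting $\mathcal D$ has $\asymp1/p$ members, and $p_c\asymp p$ for each of them.

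Fix a lattice cube $Q_0$ of side $\lfloor R/\sqrt N\rfloor$ and a small constant $c_0>0$. Put
$$\pi=p\sum_{c\in\mathcal C}P\big(T_c(Q_0)<c_0\nu\big)\lesssim1 .$$
If $z\in Q_0$ and $X_z\in c$, then $T(z)\ge T_c(Q_0)$. Averaging over the origin $z\in Q_0$ gives
$$E[\chi T^{-1};\,T<c_0\nu]\le\frac1{|Q_0|}\sum_{c\in\mathcal C}P\big(T_c(Q_0)<c_0\nu\big)\lesssim\frac\pi\nu.\tag{8}$$

*Step 3: moments of $U_\ell$.* Let $m=\lfloor\tau\rfloor+1$. We show that
$$EU_\ell^m\lesssim(pV)^m+V^{m-\tau}.\tag{9}$$
Let $Q$ be a cube of side $3\ell$, and write $T_c=T_c(Q)$ and $s=m+1$. Each cell is within $2b$ of a bounded number of cells. Averaging $U_\ell(z)^m$ over the central cube of side $\ell$ therefore gives
$$EU_\ell^m\lesssim A/V,\qquad A=\sum_cET_c^s .$$

For an $s$-tuple of sites of $Q$, let $g$ be the largest distance between two nonempty groups into which the tuple can be split. Its diameter is at most $(s-1)g$, so there are $O(V(1+u)^{Nm})$ tuples with $g\le u$. As $m>\tau$, the sum of $(1+g)^{-\theta}$ over all tuples is $O(V^{s-\tau})$.

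To each of the two groups, attach the vector whose coordinate $c$ indicates that all its covariates lie in $c$. Both vectors have Euclidean norm at most one. Applying (I) and summing over the tuples yields
$$A\le\sum_c\sum_{k=1}^{s-1}\binom sk ET_c^k\,ET_c^{s-k}+CV^{s-\tau}.$$
By log-convexity of moments,
$$ET_c^k\,ET_c^{s-k}\le(ET_c)^{s/m}(ET_c^s)^{(m-1)/m}.$$
Hölder's inequality now gives $A\lesssim B^{1/m}A^{(m-1)/m}+V^{s-\tau}$, where $B=\sum_c(ET_c)^s\lesssim p^mV^s$. Hence $A\lesssim B+V^{s-\tau}$, which proves (9).

We also need a first moment. Let $\mathcal D'$ be the closed $1$-neighbourhood of $\mathcal D$, and put $U'_\ell=U_\ell\mathbf 1_{\{X_0\in\mathcal D'\}}$. By A4, $EU'_\ell\lesssim pV$. If $\chi=1$ and $i\sim0$, then $X_i\in\mathcal D'$ for large $n$. The proof of (7) therefore also gives
$$E[\chi H_\ell^s;\,T\ge t]\lesssim E\min(1,U'_\ell/t)^s\lesssim\frac{pV}t\min\Big(1,\frac Vt\Big)^{s-1}.\tag{10}$$

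*Step 4: the event $T\ge c_0\nu$.* On this event $T^{-a}\lesssim b^q$. Put $J_\ell=V^{-\tau}E[\chi H_\ell^a;\,T\ge c_0\nu]$. By (10),
$$J_\ell\lesssim V^{1-\tau}M^{-1}\min(1,V/\nu)^{a-1}.$$
This is $O(M^{-\tau})$ if $\tau\le1$, and $O(b^{d+2\min(\tau,a)})$ if $\tau>1$. It suffices for (6) when $\tau\le1$ or $\tau>(q-d)/2$.

Otherwise $\tau>1$, and $\tau>\tau_2$ forces $\tau>q/4$. Then $a<2\tau$ and $\tau<m\le2\tau$. If $m\le a$, then (7), (9) and $U_\ell\lesssim V$ give
$$
\begin{aligned}
J_\ell&\lesssim V^{-\tau}(V/M)^m+V^{m-2\tau}\nu^{-m}\min(1,V/\nu)^{a-m}\\
&\lesssim M^{-\tau}+b^q\min(V,\nu)^{a-2\tau}.
\end{aligned}
$$
If $m>a$, we use instead $EU_\ell^a\le(EU_\ell^m)^{a/m}$ and $(m-\tau)a/m\le1$. This gives
$$J_\ell\lesssim M^{-\min(\tau,a)}+b^qV^{1-\tau}.$$
Both bounds suffice for (6).

*Step 5: two bounds on $\pi$.* The first is
$$\pi\lesssim(\log M)^{1+\tau}\,b^{\tau(d+2)-d}.\tag{11}$$
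Choose $k\asymp\log M$ subcubes of $Q_0$, each with $\asymp M/k$ sites, at mutual distances $\gtrsim(M/k)^{1/N}$. In each of them, choose the same number $k'\asymp\nu/k$ of disjoint sets of $\lceil1/p\rceil$ sites. Arrange these sets into $k'$ groups, each containing one set from every subcube.

Fix $c\in\mathcal C$, and call a set *hit* if one of its covariates lies in $c$. By A4 and the second moment method, each set is hit with probability at least some constant $\kappa>0$.

For a binary variable $\xi$ and any other variable $\zeta$, the law of $(\xi,\zeta)$ is within $2\alpha(\sigma(\xi),\sigma(\zeta))$ of the product law in total variation. By induction, the $k$ hit indicators of a group are within $Ckp^{-1}(M/k)^{-\tau}$ of independent indicators. Hoeffding's inequality shows that a group has fewer than $\kappa k/2$ hits with probability at most
$$e^{-\kappa^2k/2}+Ck^{1+\tau}M^{-\tau}/p .$$
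The second term dominates if $k/\log M$ is large enough. By Markov's inequality, the probability that more than half of the groups fail is at most twice this bound. Outside that event, $T_c(Q_0)\ge\kappa kk'/4\ge c_0\nu$, provided $c_0$ is small. This proves (11).

The second bound treats all the cells together:
$$\pi\lesssim b^2+\sum_\ell\min\big(V/M,\ bV^{1/2-\tau}\big).\tag{12}$$
For $c\in\mathcal C$, put $\xi_{ic}=\mathbf 1_{\{X_i\in c\}}$ and $u_c=\nu^{-1}\sum_{i\in Q_0}(\xi_{ic}-p_c)$. Let $\phi(u)=\max(-1,\min(1,u))$. For small $c_0$, the event $T_c(Q_0)<c_0\nu$ forces $u_c$ below a negative constant. Hence
$$\pi\lesssim p\sum_{c\in\mathcal C}E\,u_c\phi(u_c)=\frac p\nu\sum_{i\in Q_0}\sum_{c\in\mathcal C}\operatorname{Cov}\big(\xi_{ic},\phi(u_c)\big).\tag{13}$$

Fix $i$. Delete from $u_c$ the term of $i$, and then successively the terms of the shells $S_\ell=\{i'\in Q_0:\ell\le\|i'-i\|<2\ell\}$. Telescoping gives $\phi(u_c)=\zeta_{0c}+\sum_\ell\zeta_{\ell c}$. Here $\zeta_{\ell c}$ depends only on sites at distance at least $\ell$ from $i$, and
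$$|\zeta_{0c}|\le\frac1\nu,\qquad|\zeta_{\ell c}|\le\min\Big(2,\ \frac1\nu\sum_{i'\in S_\ell}(\xi_{i'c}+p_c)\Big).$$

The terms $\zeta_{0c}$ contribute at most $2/\nu$ to the inner sum in (13). By A4, the shell $S_\ell$ contributes $O(pV/\nu)=O(V/M)$. On the other hand, the truncation gives the deterministic bound
$$\sum_c\zeta_{\ell c}^2\le2\sum_c|\zeta_{\ell c}|\lesssim V/\nu .$$
By (I), the same shell therefore contributes $O(V^{-\tau}(V/\nu)^{1/2})$. Since $p|Q_0|\asymp\nu$, we obtain (12).

Summing over $\ell$ in (12) gives
$$
\pi\lesssim\begin{cases}b^2+b^{\tau(d+2)-d/2}\log M,&\tau\le1/2,\\[2pt] b^{h_0},\quad h_0=\min\Big(2,\ d+2-\dfrac{d+1}{\tau+1/2}\Big),&\tau>1/2.\end{cases}\tag{14}
$$

*Step 6: the event $T<c_0\nu$.* Suppose that $\pi\lesssim b^h$. By (8), the first inequality of (6) holds if $h+2\ge q$.

Since $H_\ell^a\le H_\ell\le1$, it remains to bound $J'_\ell=E[\chi H_\ell;\,T<c_0\nu]$. From $H_\ell\lesssim V/T$ and (8), we get $J'_\ell\lesssim V\pi/\nu$. Splitting at $T=t$ and using (8) and (10), we also get $J'_\ell\lesssim t\pi/\nu+pV/t$ for every $t>0$. Thus
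$$J'_\ell\lesssim\min\big(V\pi/\nu,\ (\pi V/M)^{1/2}\big).$$

For $\tau\le1/2$ use the second entry, and for $\tau\ge1$ the first. In between, use their geometric mean with weights $2\tau-1$ and $2-2\tau$. This gives
$$
V^{-\tau}J'_\ell\lesssim\begin{cases}M^{-\tau},&\tau\le1/2,\\ b^{\tau(h+2)+(1-\tau)d},&1/2<\tau<1,\\ b^{h+2},&\tau\ge1.\end{cases}
$$
So (6) holds in each of the following situations:

- (a) $\tau\le1/2$ and $h+2\ge q$;
- (b) $1/2<\tau<1$, $h+2\ge q$ and $\tau(h+2)+(1-\tau)d>q$;
- (c) $\tau\ge1$ and $\tau(d+2)>q+d-2$, since (11) then allows $h+2>q$.

We check that one of them always applies.

Suppose $d\le2$. Then $\tau>\tau_1\ge1/2$. If $\tau\ge1$, (c) holds. If $\tau<1$, take $h=h_0$. We have $h_0\ge2d-d/\tau$: for $d=1$ because $h_0>1$, and for $d=2$ because $3/(\tau+1/2)\le2/\tau$. Hence
$$\tau(h+2)+(1-\tau)d\ge\tau(d+2)>q .$$
As $d\le q$, this also forces $h+2>q$, and (b) holds.

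Suppose $d\ge3$ and $q\le3$. Then $\theta^*<N$, and by decreasing $\theta$ we may assume $\tau<1$. If $\tau\le1/2$, we may take $h=q-2$. This is trivial for $q=2$, and follows from (14) and $\tau>\tau_3$ for $q>2$. Thus (a) holds. If $\tau>1/2$, then $h_0>1\ge q-2$ and $d\ge q$, so (b) holds.

Suppose $d\ge3$ and $q\ge d+4-4/d$. Both $(q-d)/2$ and $q/4$ are then at least $(q+d-2)/(d+2)$, which exceeds one. As $\tau>\tau_2$, (c) holds.

In the remaining cases, $q>3$ and $\tau\ge\tau_3+1/2=(q+d-1)/(d+2)$. Again (c) holds. $\square$

**Remark 2.** Let $r_n(x)$ be (1) with $X_j$ replaced by the centre $x$ of $\mathcal D$. The bound $\|r_n(x)-r(x)\|_q=O(b_n)$ can fail whenever $\tau<(q+d)/(d+2)$.

To see this, modify Example 3 so that each level has a single pair of sets: the annulus $\{y:b^3<\|y-x\|\le b\}$ and the adjacent outer annulus of equal volume. The pairs of different levels are disjoint if $n_k$ grows fast. Take $w=b^{q-\delta}$. A mark now changes $\lambda_i$ by $O(p)$ in $L^1$, so (3) holds with $v=wp$.

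With probability at least $cw$, the window lies in a block that depletes the inner annulus. Each of its covariates then falls within $b$ of $x$ with probability $\asymp1/M$, and exactly one does so with probability at least $c$. Hence $E|r_{n_k}(x)-r(x)|^q\gtrsim b_k^{q-\delta}$.

When $d\le2$ or $q\le3$, we have $\theta^*<N(q+d)/(d+2)$. In these cases, prediction needs strictly less mixing than estimation at a fixed point.
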